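# A Short Proof that Influence Contribution Is a Shapley Value

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a social advertising campaign, a platform knows who engaged with the ad and when, but not who persuaded whom. Zhu, Tang, Tang and Chen proved that the minimum mean-square-error estimate of an influencer's contribution, given these data, is the influencer's Shapley value in a reachability game defined by the observation. Their theorem covers the discrete-time independent cascade (IC) and linear threshold (LT) models, with known edge parameters and any observation of positive probability.

In this paper, we give a shorter, self-contained proof of the same theorem. Under the IC model, the observation differs from the event on which the game is conditioned only by an independent event, so neither conditional distribution has to be computed. Under the LT model, the contribution is an expected number of paths and the game is additive, so no Shapley calculation is needed.

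## 1 INTRODUCTION

An advertising campaign on a social network starts from a few paid influencers and spreads from user to user. To divide the revenue afterwards, the platform must infer how much of the outcome each influencer caused. One approach is statistical: define the credit earned in a fully known cascade, and estimate it from the observed activation times. Another is game-theoretic: assign a worth to each group of influencers, and pay the Shapley value. The main theorem of Zhu et al. [12, Theorem 3.6] says that, with their definitions, the two approaches agree.

Consider an IC example with influencers $a,b$ and users $x,y$. The edges $(a,x)$, $(b,x)$, $(x,y)$ and $(b,y)$ have probabilities $1/2$, $1/4$, $1$ and $r<1$. Suppose that $x$ is activated at time 1 and $y$ at time 2. Then $x$ was activated by $a$ alone, by $b$ alone, or by both, with odds $3:1:1$. Splitting credit equally in the last case gives expected contributions $7/5$ and $3/5$. On the other hand, the groups $\{a\}$, $\{b\}$ and $\{a,b\}$ reach $8/5$, $4/5$ and $2$ users on average, and the Shapley values of this game are again $7/5$ and $3/5$.

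The parameter $r$ plays no role here. The observation tells us that the shortcut $(b,y)$ failed, but this failure is independent of the edges that can carry credit. Our IC argument is this remark in general form.

We prove the theorem at full strength in two independent parts.

- **IC model.** A single identity between events, the usual certificate for shortest-path distances, identifies the hidden cascade with the random graph of the game. The classical equal-split rule then gives the theorem.
- **LT model.** Expanding the definition of contribution as a sum over paths shows that every marginal gain of an influencer already equals that influencer's contribution.

The tools are standard and are credited in Section 4. Our contribution is the shorter route, which we compare with the original in Section 3.5. From [12] we take only the definitions and the statement to be proved.

**Organization.** Section 2 sets up the models and the estimation problem. Section 3 defines the game and proves the theorem. Section 4 discusses earlier work, and Section 5 concludes.

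## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 Social Influence

Let $G=(V,E)$ be a finite directed graph with edge parameters $p_{u,v}\in[0,1]$. The influencers $S\subseteq V$ are active at time 0, and active nodes stay active. Activation spreads by one of two rules [8].

- *IC model.* A node $u$ activated at time $i$ makes one attempt on each out-neighbor $v$ that is inactive at time $i$. The attempt succeeds with probability $p_{u,v}$, independently of all others. A success activates $v$ at time $i+1$. Several attempts on $v$ may succeed together.
- *LT model.* The weights satisfy $\sum_u p_{u,v}\le 1$, and each node draws an independent uniform threshold from $(0,1]$. An inactive node is activated one step after the total weight from its active in-neighbors reaches its threshold.

A run of the process is a *cascade* $\omega$. Under the IC model, we identify $\omega$ with the set of edges whose attempts succeeded.

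The *observation* $\mathcal T$ lists the activation time $t(v)$ of every node, with $t(v)=\infty$ if $v$ is never activated. Throughout, we fix an observation of positive probability and let $T$ be the set of activated nodes outside $S$.

### 2.2 Problem Definition

**Definition 2.1.** Under the IC model, let $S_\omega(v)$ be the set of influencers with a path to $v$ in $\omega$. The contribution of $s\in S$ is

$$\psi_\omega(s):=\sum_{v\in T:\ s\in S_\omega(v)}\frac{1}{|S_\omega(v)|}.\tag{1}$$

**Definition 2.2.** Under the LT model, the contribution of an activated node $u$ is defined recursively by

$$\psi_\omega(u):=\sum_{v:\ t(u)<t(v)<\infty}q_{u,v}\bigl(1+\psi_\omega(v)\bigr),
\qquad
q_{u,v}:=\frac{p_{u,v}}{\sum_{w:\ t(w)<t(v)}p_{w,v}},\tag{2}$$

where $v$ ranges over out-neighbors of $u$, and $w$ over in-neighbors of $v$. The denominator is positive because it is at least the threshold of $v$.

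**Definition 2.3.** The *minimum mean-square-error (MMSE) estimator* $\psi(s)$ is the number $x$ that minimizes $\mathbb E[(x-\psi_\omega(s))^2\mid\mathcal T]$.

Since $\mathbb E[(x-X)^2]=(x-\mathbb EX)^2+\operatorname{Var}X$, we have

$$\psi(s)=\mathbb E[\psi_\omega(s)\mid\mathcal T].\tag{3}$$

### 2.3 Shapley Value

A *game* is a function $f\colon 2^S\to\mathbb R$ with $f(\emptyset)=0$. The *Shapley value* [10] of $s$ is the mean of the marginal gain $f(A\cup\{s\})-f(A)$, where $A$ is the set of players preceding $s$ in a uniformly random order of $S$.

We use four immediate consequences of this definition. The value is linear in $f$. A player whose marginal gains are all zero receives zero. Interchangeable players receive equal values. The values sum to $f(S)$, because the gains telescope in every order.

## 3 PROPERTY OF INFLUENCE CONTRIBUTION

### 3.1 Cascade Graph

The *cascade graph* $D$ is a subgraph of $G$ on the nodes $S\cup T$. A *realization* $g$ is a random set of *live* edges of $D$. They are defined as follows.

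- *IC model.* $D$ keeps the edges $(u,v)$ with $t(v)=t(u)+1$. Each is live independently with probability $p_{u,v}$.
- *LT model.* $D$ keeps the edges $(u,v)$ with $t(v)>t(u)$. Each $v\in T$ independently selects at most one incoming edge of $D$ to be live, choosing $(u,v)$ with probability $p_{u,v}$.

In both models, no edge of $D$ enters $S$. Let $R$ be the event that every node of $T$ is reachable from $S$ in $g$. (In [12], such a realization is called *relevant*, written $g\sim\mathcal T$.) The game of interest is

$$\hat\sigma^*(A):=\mathbb E\bigl[\,\text{number of nodes of $T$ reachable from $A$ in $g$}\ \big|\ R\,\bigr],\qquad A\subseteq S.\tag{4}$$

The proofs below also show that $\Pr[R]>0$.

### 3.2 Conditioning under the IC Model

**Proposition 3.1.** *Under the IC model, $\omega$ given $\mathcal T$ has the same distribution as $g$ given $R$.*

*Proof.* Each edge is tried at most once, so we may toss the coins of all edges of $G$ in advance. Call the successful edges live, and let $g$ consist of those in $D$. The diffusion is now a breadth-first search. It activates $v$ at time $d(v)$, the distance from $S$ to $v$ along live edges, and $\omega$ consists of the live edges $(u,v)$ with $d(v)=d(u)+1<\infty$.

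Let $B$ be the event that no edge $(u,v)$ with $t(v)>t(u)+1$ is live. We claim that

$$\{d=t\}=B\cap R.\tag{5}$$

If $d=t$, then $B$ holds by the triangle inequality, and $R$ holds because shortest live paths from $S$ lie in $D$. Conversely, $B$ gives $t\le d$, since $t$ grows by at most one along each live edge. Also, $R$ gives $d\le t$, since a path in $D$ from $S$ to $v$ has length $t(v)$.

Thus observing $\mathcal T$ means conditioning on $B\cap R$, and on this event $\omega=g$. The event $B$ depends only on coins outside $D$, whereas $g$ and $R$ depend only on coins in $D$. Hence $B$ can be dropped from the conditioning. □

### 3.3 Additivity under the LT Model

**Proposition 3.2.** *Under the LT model, $\hat\sigma^*(A)=\sum_{s\in A}\psi(s)$ for every $A\subseteq S$.*

*Proof.* The event $R$ holds exactly when every node of $T$ selects an edge, since following selected edges backwards lowers $t$ and can then stop only in $S$. So, given $R$, the nodes still select independently, and $v$ selects $(u,v)$ with probability $q_{u,v}$.

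Substituting (2) into itself expands $\psi_\omega(s)$ over the finitely many paths $P$ in $D$ that start at $s$ and have at least one edge. The result depends only on $\mathcal T$, so (3) gives

$$\psi(s)=\sum_P\ \prod_{(u,v)\in P}q_{u,v}=\sum_P\Pr[P\text{ is live}\mid R].$$

Thus $\sum_{s\in A}\psi(s)$ is the expected number of nonempty live paths starting in $A$, given $R$. Each node has at most one live incoming edge and influencers have none, so such a path is determined by its last node. Counting these paths is therefore the same as counting the nodes in (4). □

### 3.4 Connection to Shapley Value

**Theorem 3.3** (Zhu et al. [12, Theorem 3.6]). *Under either model of Section 2.1, and for any observation of positive probability, the Shapley value $\phi(s)$ in the game $\hat\sigma^*$ equals the MMSE estimator $\psi(s)$ for every $s\in S$.*

*Proof.* Under the LT model, every marginal gain of $s$ equals $\psi(s)$ by Proposition 3.2.

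Under the IC model, for nonempty $C\subseteq S$, let $h_C(A)$ be 1 if $A$ meets $C$ and 0 otherwise. By Proposition 3.1,

$$\hat\sigma^*=\mathbb E\Bigl[\,\sum_{v\in T}h_{S_\omega(v)}\ \Big|\ \mathcal T\Bigr].$$

In the game $h_C$, players outside $C$ receive zero. The players in $C$ are interchangeable and share a total of 1, so each receives $1/|C|$. Linearity, (1) and (3) now give $\phi(s)=\mathbb E[\psi_\omega(s)\mid\mathcal T]=\psi(s)$. □

### 3.5 Discussion

**Comparison with the known proof.** We know of no earlier proof of the full theorem other than that in [12]. Its permutation count can be replaced by the classical equal-split argument, so the fair baseline is [12] with that replacement. We claim no improvement on the equal split or on (3). The savings lie in the remaining steps.

| Step | In [12] | Here |
|---|---|---|
| Describing $g$ given $R$ | Acyclicity, a longest-path argument and a normalization formula (Propositions 3.3–3.5 there) | Not needed for IC; two sentences for LT |
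| Relating (2) to the game | A second definition of LT contribution and a recursion for its mean (Section 3.3 there) | Direct expansion of (2) |
| Finding the LT Shapley value | The equal-split formula, specialized through the second definition | No calculation, as marginal gains are constant |

In addition, [12] asserts the equality of the two IC distributions after a brief observation, without treating the failed attempts outside $D$. Identity (5) proves this equality without evaluating any probability.

**Why the models are separated.** The live-edge analogue of Proposition 3.1 fails under the LT model. Take $S=\{a,b\}$ and three edges with $p_{a,u}=1$ and $p_{u,v}=p_{b,v}=1/2$, and observe $t(u)=1$ and $t(v)=2$. Here $D=G$ and $R$ always holds, so $(b,v)$ is live with probability $1/2$ given $R$. Yet no live-edge graph with distances $t$ contains $(b,v)$. The theorem is unaffected, because Proposition 3.2 works directly from (2).

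**Continuous activation time.** The proof of Proposition 3.2 uses only the order of the times and the positivity of the denominators in (2). It therefore also covers real-valued LT activation times with positive denominators, the setting discussed in [12, Section 3.5]. We make no claim about continuous-time IC diffusion, which is also outside the original theorem.

## 4 RELATED WORK

Live-edge representations of the IC and LT models are due to Kempe et al. [8]. Viewing activation times as shortest-path distances is common in the study of cascades [1, 5], and (5) is the textbook optimality condition for such distances. Netrapalli and Sanghavi [9] factorized the probability of an observation node by node, a computation that our proof does not need.

For the LT model, Chen et al. [3] showed that influence in acyclic graphs can be computed in linear time. Goyal et al. [7] expressed influence as a sum over paths and decomposed it over the seeds. Proposition 3.2 applies their idea to the cascade graph with weights $q$.

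The equal-split rule has been found in many settings. Ginsburgh and Zang [6] obtained it for sharing the income from museum passes, and Coronado et al. [4] stated it for general weighted coverage games. The symmetry argument that we use for it is the one Shapley [10] used for unanimity games. In social networks, Chen and Teng [2] used the rule with reverse reachable sets to estimate Shapley centrality. Shen et al. [11] recently used it to attribute influence to seeds before a campaign runs. These results do not condition on observed activation times, so they supply only the last step of the IC argument.

The allocation problem, the cascade graph and Theorem 3.3 are due to Zhu et al. [12], as is the characterization of $R$ that opens the proof of Proposition 3.2. They also developed algorithms for computing the contributions, which we do not revisit.

## 5 CONCLUSION

In this paper, we have reproved that the MMSE influence contribution equals the Shapley value under the discrete-time IC and LT models. The IC case reduces to discarding an independent event and splitting each user's credit equally. The LT case reduces to counting paths in a random forest.
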